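# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CENTRAL LIMIT THEOREM AND TWO-SIDED MOMENT ESTIMATES IN MIXED (ANISOTROPIC) LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Central Limit Theorem (CLT) for independent identically distributed random fields in a separable mixed Lebesgue space, for any number of exponents $1\le p_k<\infty$. The conditions involve only variances, quantiles and truncated second moments of a single summand and its partial norms. If all factors of the space are infinite-dimensional, no condition can be omitted. We also give two-sided moment estimates for sums of independent centered fields, and exponential tail estimates in the identically distributed case.

## 1. Notation. Formulation of the problem.

**1.** Let $\xi$ be a random vector in a separable Banach space, with independent copies $\xi_1,\xi_2,\ldots$, and put
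$$S_n=S_n(\xi)=n^{-1/2}(\xi_1+\dots+\xi_n).$$
We say that $\xi$ *satisfies the CLT* if the laws of $S_n$ converge weakly to a Gaussian law. This forces ${\bf E}\|\xi\|<\infty$, ${\bf E}\xi=0$ and
$$\lim_{z\to\infty}z^2\,{\bf P}(\|\xi\|>z)=0, \tag{1.1}$$
see [10, §10.1]. Below, *centered* means Bochner integrable with mean zero. We write $\|\xi\|_r=({\bf E}\|\xi\|^r)^{1/r}$ and
$$\|\xi\|_{\psi_\gamma}=\inf\{c>0:\ {\bf E}\exp((\|\xi\|/c)^\gamma)\le2\}.$$

**2.** Let $(X_k,\mu_k)$, $k=1,\dots,l$, be non-trivial $\sigma$-finite separable measure spaces, and let $\vec p=(p_1,\dots,p_l)\in[1,\infty)^l$. The *partial norms* of a function $f(x_1,\dots,x_l)$ are
$$N_0f=|f|,\qquad N_kf=\Big(\int_{X_k}(N_{k-1}f)^{p_k}\,d\mu_k\Big)^{1/p_k}.$$
Thus $N_kf$ is a function of $x_{>k}=(x_{k+1},\dots,x_l)$. The mixed Lebesgue–Riesz space $L_{\vec p}$ of Benedek and Panzone [1] has the norm $\|f\|=N_lf$.

The norm of $L_{(p_{k+1},\dots,p_l)}$ is denoted by $|\cdot|_{>k}$, and $|\cdot|_{>l}$ is the absolute value. Hence $\|f\|=|N_kf|_{>k}$ for each $k$.

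**3.** Let $\overline p=\max_kp_k\ge2$. The main theorem of Ostrovsky and Sirota [11, Theorem 3.1] states that a centered field satisfies the CLT in $L_{\vec p}$ if
$$({\bf E}|\xi(\cdot)|^{\overline p})^{1/\overline p}\in L_{\vec p}. \tag{1.2}$$
Their Theorem 3.2 is the estimate
$$\sup_n\|S_n\|_r\le K_R(r)\,\big\|({\bf E}|\xi(\cdot)|^r)^{1/r}\big\|,\qquad r\ge\overline p, \tag{1.3}$$
where Rosenthal's constant $K_R(r)$ has order $r/\log r$. They later gave sufficient conditions for Besov spaces [12].

Our aim is to replace (1.2) by a necessary and sufficient condition, and (1.3) by a two-sided estimate.

**4. Earlier work.** Put $\sigma(x)=({\bf E}\xi(x)^2)^{1/2}$. A centered field in $L_{\vec p}$ is pregaussian exactly when $\sigma\in L_{\vec p}$. The following is known; see [10, Chapter 10].

- If all $p_k\le2$, the space has cotype 2, and pregaussianity is equivalent to the CLT.
- If all $p_k\ge2$, the space has type 2, and ${\bf E}\|\xi\|^2<\infty$ is sufficient [6].
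- In $L_p$, $p>2$, the CLT is equivalent to pregaussianity together with (1.1), by a theorem of Pisier and Zinn [15].
- The Pisier–Zinn conditions do not suffice in $\ell_2(\ell_p)$, $p>2$; see Giné and Zinn [3].

Besides [3], the closest works are those of Ledoux on the CLT in $\ell_p(B)$ [8] and on its relation to Rosenthal's inequality [9]. The small ball criterion [10, §10.3] applies in every separable Banach space, but it involves the laws of the sums $S_n$. Two-sided moment estimates in an ordinary space $L_p$ are due to Giné and Zinn [3] and Dirksen [2]. We know of no earlier explicit criterion covering all $\vec p$.

Our basic tool is classical: truncation at a quantile, followed by Hoffmann-Jørgensen's inequality [3, 4, 5, 7]. We claim no priority for it, nor for the idea of passing from $B$ to $L_p(B)$. The contribution here is to truncate all partial norms at their own quantiles and to determine exactly which of the resulting conditions are needed.

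**5. Conventions.** By separability, representatives $f(x)$ of the elements $f\in L_{\vec p}$ can be chosen jointly measurable in $(f,x)$. We use such a choice throughout. The values, sections and partial norms of a random field are then Borel functions of that field, and they inherit independence. Pointwise statements hold almost everywhere.

The letter $K$ denotes absolute constants. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the exponents of the space unless indicated otherwise. The $\varepsilon_i$ are independent random signs, independent of everything else.

For non-negative random variables $Z_1,\dots,Z_n$, put
$$q(Z_i)=\inf\Big\{z\ge0:\ \sum_{i=1}^n{\bf P}(Z_i>z)\le1\Big\}.$$
This number satisfies
$$\sum_i{\bf P}(Z_i>q)\le1\le\sum_i{\bf P}(Z_i\ge q). \tag{1.4}$$
For $n$ copies of one variable it is the quantile of order $1-1/n$. It is then non-decreasing in $n$ and equals $0$ for $n=1$.

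**6. Quoted results.** Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in a separable Banach space. Put $T=\sum\zeta_i$ and $\zeta^*=\max_i\|\zeta_i\|$.

**(F1)** For $r\ge1$, $\frac12\|T\|_r\le\|\sum\varepsilon_i\zeta_i\|_r\le2\|T\|_r$. Deleting terms from a Rademacher sum with fixed coefficients does not increase its $r$-th moment [10, Lemma 6.3 and §4.2].

**(F2)** (Hoffmann-Jørgensen [5], Talagrand [16].) For $r\ge1$,
$$\|T\|_r\le\frac{Kr}{\log 2r}\big(\|T\|_1+\|\zeta^*\|_r\big).$$

**(F3)** (Pinelis [13, Theorem 5.1].) For $r\ge2$,
$$\|T\|_r\le\|T\|_1+\frac{Kr}{\log r}\Big(\|\zeta^*\|_r+\big(\textstyle\sum_i\|\zeta_i\|_2^2\big)^{1/2}\Big).$$

**(F4)** (Talagrand [16]; [10, Theorem 6.21].) We have $\|T\|_{\psi_\gamma}\le K_\gamma(\|T\|_1+V)$. Here $V=\|\zeta^*\|_{\psi_\gamma}$ for $0<\gamma\le1$. For $1<\gamma\le2$, $V=(\sum\|\zeta_i\|_{\psi_\gamma}^{\gamma'})^{1/\gamma'}$ with $\gamma'=\gamma/(\gamma-1)$.

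**(F5)** (Pisier [14]; [10, §10.1].) If $\xi$ satisfies the CLT and $\epsilon>0$, there is a centered vector $\eta$ with finitely many values such that $\sup_n{\bf E}\|S_n(\xi-\eta)\|<\epsilon$.

We also use Minkowski's inequality, in particular $|{\bf E}g|_{>k}\le{\bf E}|g|_{>k}$ for non-negative random functions $g$.

## 2. Ordinary Lebesgue–Riesz spaces. One step of the iteration.

Let $1\le p<\infty$, and let $Y_1,\dots,Y_n$ be independent non-negative random fields in $L_p(X,\mu)$, whose norm is $|\cdot|_p$. Define
$$a(x)=q(Y_i(x)),\qquad A=q(|Y_i|_p),$$
$$b(x)=\Big(\sum_i{\bf E}\big[Y_i(x)^p;\ Y_i(x)>a(x),\ |Y_i|_p\le A\big]\Big)^{1/p}.$$

**Theorem 2.1.** *We have*
$$|a|_p+A+|b|_p\le C\,{\bf E}\big|\max_iY_i\big|_p. \tag{2.1}$$
*Further, let $\zeta_i$ be fields on $X$ with values in a separable Banach space $B$. Suppose that the pairs $(Y_i,\zeta_i)$ are independent and that $\|\zeta_i(x)\|_B\le Y_i(x)$. Put*
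$$e(x)={\bf E}\Big\|\sum_i\varepsilon_i\zeta_i(x)1\{Y_i(x)\le a(x)\}\Big\|_B.$$
*Then*
$${\bf E}\Big\|\sum_i\varepsilon_i\zeta_i1\{|Y_i|_p\le A\}\Big\|_{L_p(X;B)}\le C\big(|e|_p+|a|_p+|b|_p\big). \tag{2.2}$$

Now let the $Y_i$ be copies of one field $Y$ with ${\bf E}|Y|_p<\infty$. Write $a^{(m)},A^{(m)},b^{(m)}$ for the above quantities when $n=2^m$, $m\ge0$, and put
$$\alpha_m=2^{-m/2}|a^{(m)}|_p,\qquad\beta_m=2^{-m/2}A^{(m)},\qquad\lambda_m=2^{-m/2}|b^{(m)}|_p.$$

**Theorem 2.2.** *With $\delta=1/2-1/p$,*
$$\lambda_m\le2\sum_{j>m}2^{\delta(j-m)}\alpha_j, \tag{2.3}$$
$$\lambda_m\le2\sum_{0\le j\le m}2^{\delta(j-m)}\beta_j, \tag{2.4}$$
$$\beta_m\le2(\alpha_{m+1}+\lambda_{m+1}), \tag{2.5}$$
$$\alpha_m\le8\sum_{0\le j<m}2^{(j-m)/2}(\lambda_j+\beta_{j+2}). \tag{2.6}$$

The kernel in (2.3) is summable for $p<2$, and the kernel in (2.4) for $p>2$. Neither is summable for $p=2$, which is why this exponent will need a condition of its own.

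**Proofs.**

**1. Auxiliary fact.** The following lemma is standard.

**Lemma 2.1.** *Let $Z_i\ge0$ be independent. Then $q(Z_i)\le2{\bf E}\max Z_i$. If $\sum{\bf P}(Z_i>0)\le1$ and $r\ge1$, then*
$$\tfrac12\sum{\bf E}Z_i^r\le{\bf E}\max Z_i^r\le{\bf E}\Big(\sum Z_i\Big)^r\le C_r\sum{\bf E}Z_i^r.$$

*Proof.* If the probabilities of independent events add up to $s$, their union has probability at least $1-e^{-s}\ge\frac12\min(s,1)$. Applied to the events $\{Z_i\ge q\}$, this gives the first claim. Applied to $\{Z_i>z\}$ and integrated, it gives the left inequality.

For the right inequality, let $\nu_i$ be the number of $j\ne i$ with $Z_j>0$. By Hölder's inequality,
$$\Big(\sum Z_i\Big)^r\le\sum Z_i^r(1+\nu_i)^{r-1}.$$
It remains to note that $\nu_i$ is independent of $Z_i$ and that ${\bf E}\exp(\nu_i)\le\exp(2)$. ∎

**2. Proof of Theorem 2.1.** Lemma 2.1 gives $a(x)\le2{\bf E}\max Y_i(x)$ and $A\le2{\bf E}\max|Y_i|_p$. Hence both $|a|_p$ and $A$ are at most $2{\bf E}|\max Y_i|_p$.

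Put $Y_i'=Y_i1\{|Y_i|_p\le A\}$ and $Z_i(x)=Y_i'(x)1\{Y_i(x)>a(x)\}$. By (1.4), the second part of Lemma 2.1 applies to the $Z_i(x)$. Integrating in $x$, we get
$$|b|_p^p\le2\,{\bf E}|\max Y_i'|_p^p.$$
Let $u_i$ be the unit vectors of $\ell_\infty^n$. Then $|\max Y_i'|_p$ is the norm of $\sum\varepsilon_iY_i'u_i$ in $L_p(X;\ell_\infty^n)$, and each summand has norm at most $A$. By (F2), $|b|_p\le C({\bf E}|\max Y_i|_p+A)$. This proves (2.1).

By Jensen's inequality and Fubini's theorem, the left side of (2.2) is at most $|h|_p$, where
$$h(x)=\Big\|\sum_i\varepsilon_i\zeta_i(x)1\{|Y_i|_p\le A\}\Big\|_{L_p(\Omega;B)}.$$
Fix $x$, and split each summand according to whether $Y_i(x)\le a(x)$ or $Y_i(x)>a(x)$.

In the first part, (F1), applied conditionally, lets us remove the factors $1\{|Y_i|_p\le A\}$. Then (F2) bounds this part by $C(e(x)+a(x))$. The $B$-norm of the second part is at most $\sum Z_i(x)$, so by Lemma 2.1 it contributes at most $Cb(x)$. Thus $h\le C(e+a+b)$. ∎

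**3. Proof of Theorem 2.2.** By (1.4), $Y(x)\le\sup_ja^{(j)}(x)$ almost surely. Decompose $\{Y(x)>a^{(m)}(x)\}$ into the events $\{a^{(j-1)}(x)<Y(x)\le a^{(j)}(x)\}$, $j>m$. This gives
$$b^{(m)}(x)^p\le2^m{\bf E}[Y(x)^p;\ Y(x)>a^{(m)}(x)]\le\sum_{j>m}2^{m-j+1}a^{(j)}(x)^p. \tag{2.7}$$
Similarly, since $A^{(0)}=0$,
$$|b^{(m)}|_p^p\le2^m{\bf E}\big[|Y|_p^p;\ |Y|_p\le A^{(m)}\big]\le\sum_{j=1}^m2^{m-j+1}(A^{(j)})^p.$$
Integrate (2.7), and use the subadditivity of $z^{1/p}$ in both estimates. We obtain (2.3) and (2.4).

By (1.4), the event $\{A^{(m)}\le|Y|_p\le A^{(m+1)}\}$ has probability at least $2^{-m-1}$. On this event,
$$\big|Y1\{Y>a^{(m+1)}\}\big|_p\ge A^{(m)}-|a^{(m+1)}|_p.$$
By Fubini's theorem, $|b^{(m+1)}|_p\ge A^{(m)}-|a^{(m+1)}|_p$, which gives (2.5).

Finally, the event $\{Y(x)\ge a^{(j+1)}(x),\ |Y|_p\le A^{(j+2)}\}$ has probability at least $2^{-j-2}$. So at every point where $a^{(j+1)}(x)>a^{(j)}(x)$,
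$$\begin{aligned}\tfrac14a^{(j+1)}(x)^p&\le2^j\,{\bf E}\big[Y(x)^p;\ Y(x)>a^{(j)}(x),\ |Y|_p\le A^{(j+2)}\big]\\&\le b^{(j)}(x)^p+2^j\,{\bf E}\big[Y(x)^p;\ A^{(j)}<|Y|_p\le A^{(j+2)}\big].\end{aligned}$$
The integral of the last term over $X$ is at most $(A^{(j+2)})^p$. Therefore
$$|a^{(j+1)}-a^{(j)}|_p\le4\big(|b^{(j)}|_p+A^{(j+2)}\big).$$
Summing over $j<m$ and using $a^{(0)}=0$ gives (2.6). ∎

## 3. Mixed Lebesgue–Riesz spaces. The criterion and the estimates.

For independent fields $\xi_1,\dots,\xi_n$ in $L_{\vec p}$, define the non-random functions
$$a_k=q(N_k\xi_i),\qquad0\le k\le l,$$
$$b_k=\Big(\sum_i{\bf E}\big[(N_{k-1}\xi_i)^{p_k};\ N_{k-1}\xi_i>a_{k-1},\ N_k\xi_i\le a_k\big]\Big)^{1/p_k},\qquad1\le k\le l.$$
The function $a_k$ depends on $x_{>k}$, and $b_k$ depends on $x_{>k-1}$.

When the $\xi_i$ are $n$ copies of $\xi$, put
$$Q_k(n)=n^{-1/2}|a_k|_{>k},\qquad\Lambda_k(n)=n^{-1/2}|b_k|_{>k-1}.$$
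In this case $a_k(x_{>k})$ is the quantile of order $1-1/n$ of the real random variable $N_k\xi(x_{>k})$. If $p_k=2$, then $\Lambda_k$ is an expression of Lindeberg type:
$$\Lambda_k(n)=\Big|\big({\bf E}[(N_{k-1}\xi)^2;\ N_{k-1}\xi>a_{k-1},\ N_k\xi\le a_k]\big)^{1/2}\Big|_{>k-1}.$$

**Definition 3.1.** An index $k$ is a *peak* if $p_k>2$ and the list $p_{k+1},\dots,p_l$, with all 2's deleted, is empty or begins with a number less than 2. An index $k$ is *critical* if $p_k=2$ and $p_j>2$ for some $j<k$. The sets of peaks and of critical indices are denoted by $\mathcal P$ and $\mathcal C$.

**Theorem 3.1.** *Let $\vec p\in[1,\infty)^l$. A centered field $\xi$ satisfies the CLT in $L_{\vec p}$ if and only if the following conditions hold:*

*(i) $\sigma\in L_{\vec p}$;*

*(ii) $Q_k(n)\to0$ for every $k\in\mathcal P$;*

*(iii) $\Lambda_k(n)\to0$ for every $k\in\mathcal C$.*

For summands that need not be identically distributed, put
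$$v=\Big(\sum_i{\bf E}[\xi_i^2;\ |\xi_i|\le a_0]\Big)^{1/2},\qquad H_r=\Big(\sum_i{\bf E}[\|\xi_i\|^r;\ \|\xi_i\|>a_l]\Big)^{1/r},$$
$$R=\sum_{k=0}^l|a_k|_{>k}+\sum_{k=1}^l|b_k|_{>k-1}.$$

**Theorem 3.2.** *For independent centered fields $\xi_1,\dots,\xi_n$ in $L_{\vec p}$ and all $r\ge1$,*
$$c\,(\|v\|+R+H_r)\le\Big\|\sum_i\xi_i\Big\|_r\le\frac{Cr}{\log2r}\,(\|v\|+R+H_r). \tag{3.1}$$

The estimates that are uniform in $n$ are expressed through
$$\Gamma=\|\sigma\|+\sum_{k\in\mathcal P}\sup_nQ_k(n)+\sum_{k\in\mathcal C}\sup_n\Lambda_k(n).$$

**Theorem 3.3.** *For a centered field $\xi$ in $L_{\vec p}$, we have $\sup_n{\bf E}\|S_n\|\asymp\Gamma$. For $r\ge2$,*
$$\max(c\,\Gamma,\|\xi\|_r)\le\sup_n\|S_n\|_r\le C\,\Gamma+\frac{Kr}{\log r}\|\xi\|_r. \tag{3.2}$$
*For $0<\gamma\le2$, with constants depending also on $\gamma$,*
$$\sup_n\|S_n\|_{\psi_\gamma}\asymp\Gamma+\|\xi\|_{\psi_\gamma}. \tag{3.3}$$

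By (3.3), a bound $\sup_n{\bf P}(\|S_n\|>z)\le2\exp(-(z/z_0)^\gamma)$ holds for some $z_0$ exactly when $\Gamma$ and $\|\xi\|_{\psi_\gamma}$ are finite.

There is also a simple sufficient condition that uses second moments only. Put
$$d_k=\big|({\bf E}(N_k\xi)^2)^{1/2}\big|_{>k},$$
so that $d_0=\|\sigma\|$ and $d_l=\|\xi\|_2$.

**Corollary 3.1.** *If $\xi$ is centered and $d=\max\{d_k:k\in\{0\}\cup\mathcal P\}<\infty$, then $\xi$ satisfies the CLT and $\Gamma\le Cd$.*

**Remark 3.1.** For $r\ge\max(2,\overline p)$, Minkowski's inequality bounds every $d_k$, and also $\|\xi\|_r$, by $\|({\bf E}|\xi(\cdot)|^r)^{1/r}\|$. So Corollary 3.1 already contains the sufficiency of (1.2), and (3.2) contains (1.3) up to a factor depending only on $\vec p$.

**Proofs.**

**1. Upper estimate.** We prove it for dominated fields, as this form is needed for the CLT.

**Lemma 3.1.** *Let $(\xi_i,\zeta_i)$ be independent pairs of fields in $L_{\vec p}$, not necessarily centered, with $|\zeta_i|\le|\xi_i|$ pointwise. Let $a_0,R,H_1$ be computed from the $\xi_i$, and put $w=(\sum{\bf E}[\zeta_i^2;\,|\xi_i|\le a_0])^{1/2}$. Then*
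$${\bf E}\Big\|\sum\varepsilon_i\zeta_i\Big\|\le C(\|w\|+R+H_1).$$

*Proof.* Consider the functions
$$e_k(x_{>k})={\bf E}\,N_k\Big(\sum_i\varepsilon_i\zeta_i1\{N_k\xi_i\le a_k\}\Big)(x_{>k}).$$
The Cauchy–Schwarz inequality gives $e_0\le w$.

Fix $k\ge1$ and $x_{>k}$. Apply (2.2) with
$$X=X_k,\qquad p=p_k,\qquad Y_i=N_{k-1}\xi_i(\cdot,x_{>k}) \tag{3.4}$$
and $B=L_{(p_1,\dots,p_{k-1})}$, where $B=\mathbb R$ if $k=1$. The quantities $a,A,b,e$ become $a_{k-1},a_k,b_k,e_{k-1}$. Taking the norm in $x_{>k}$, we find
$$|e_k|_{>k}\le C\big(|e_{k-1}|_{>k-1}+|a_{k-1}|_{>k-1}+|b_k|_{>k-1}\big).$$
By induction, $e_l\le C(\|w\|+R)$. Finally, ${\bf E}\|\sum\varepsilon_i\zeta_i\|\le e_l+H_1$. ∎

**2. Lower estimate.**

**Lemma 3.2.** *For independent fields $\xi_i$, put $M=\sum_{k=0}^{l-1}{\bf E}|\max_iN_k\xi_i|_{>k}$ and $U=\sum\varepsilon_i\xi_i$. Then*
$$R\le CM,\qquad M\le l\,{\bf E}\|U\|,\qquad\|v\|\le C\,{\bf E}\|U\|.$$

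*Proof.* Apply (2.1) in the setting (3.4), take the norm in $x_{>k}$, and use Minkowski's inequality. Summing over $k$ gives the first estimate.

By (F1), $\max_iN_k\xi_i\le{\bf E}_\varepsilon N_kU$ pointwise. Minkowski's inequality gives the second estimate.

The number $v(x)$ is the $L_2(\Omega)$-norm of $\sum\varepsilon_i\xi_i(x)1\{|\xi_i(x)|\le a_0(x)\}$. By (F2) and (F1), $v(x)\le K({\bf E}|U(x)|+a_0(x))$. Taking norms and using $\|a_0\|\le R$ gives the third estimate. ∎

**3. Proof of Theorem 3.2.** By (1.4) and Hölder's inequality, $H_1\le H_r$. Also,
$$\big({\bf E}\max_i\|\xi_i\|^r\big)^{1/r}\le a_l+H_r.$$
The upper bound now follows from (F2), (F1) and Lemma 3.1 with $\zeta_i=\xi_i$.

For the lower bound, Lemma 2.1 and (F1) give
$$H_r^r\le2\,{\bf E}\max_i\|\xi_i\|^r\le2\,{\bf E}\|U\|^r.$$
Combine this with Lemma 3.2 and $\|U\|_r\le2\|\sum\xi_i\|_r$. ∎

**4. Second moments.** From now on the $\xi_i$ are copies of a centered field $\xi$.

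**Lemma 3.3.** *If $p_k\le2$, then $d_k\le d_{k-1}$. If $p_k\ge2$, then $d_k\ge d_{k-1}$. If $d_k<\infty$, then $Q_k(n)$ is bounded by $d_k$ and tends to zero; when $p_{k+1}=2$, the same is true of $\Lambda_{k+1}(n)$.*

*Proof.* The first two claims are Minkowski's inequality.

Fix $x_{>k}$ such that $Z=N_k\xi(x_{>k})$ is square integrable. By (1.4),
$$a_k^2/n\le{\bf E}[Z^2;\ Z\ge a_k]\le{\bf E}Z^2.$$
As $n$ grows, $a_k$ either stays bounded or increases to infinity. In both cases $a_k^2/n\to0$.

If $p_{k+1}=2$, then $b_{k+1}^2/n\le{\bf E}[Z^2;\,Z>a_k]$. This is at most ${\bf E}Z^2$, and it tends to zero because ${\bf P}(Z>a_k)\le1/n$. Dominated convergence in the norm $|\cdot|_{>k}$ completes the proof. ∎

**5. Reduction to peaks and critical indices.** Let $\rho_m$ be the value of $n^{-1/2}(R+H_1)$ for $n=2^m$.

**Lemma 3.4.** *We have $\sup_m\rho_m\le C\Gamma$. Under (i)–(iii), $\rho_m\to0$.*

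*Proof.* By Lemma 3.2, each $Q_k(n)$ and $\Lambda_k(n)$ is finite. So (i)–(iii) imply $\Gamma<\infty$, and we may assume $\Gamma<\infty$ throughout.

Call a non-negative sequence *good* if it is bounded by $C\Gamma$ and, in case (i)–(iii) hold, tends to zero. Sums, shifts and convolutions with fixed summable kernels preserve this property. We consider $Q_k$ and $\Lambda_k$ along $n=2^m$.

Apply Theorem 2.2 in the setting (3.4) and take the norm in $x_{>k}$. By the triangle inequality, (2.3)–(2.6) remain true with $Q_{k-1},Q_k,\Lambda_k$ in place of $\alpha,\beta,\lambda$. This gives three rules.

- (a) If $p_k<2$ and $Q_{k-1}$ is good, then $\Lambda_k$ is good.
- (b) If $p_k>2$ and $Q_k$ is good, then $\Lambda_k$ is good.
- (c) If $\Lambda_k$ is good, then $Q_{k-1}$ is good if and only if $Q_k$ is good.

If $p_k=2$, then $\Lambda_k$ is good. For critical $k$ this holds by definition. For non-critical $k$ all earlier exponents are at most 2, so $d_{k-1}\le d_0\le\Gamma$ and Lemma 3.3 applies.

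Consequently, goodness passes from $Q_{k-1}$ to $Q_k$ whenever $p_k\le2$, and from $Q_k$ to $Q_{k-1}$ whenever $p_k\ge2$.

If $p_k>2$, there is a peak $j\ge k$ with $p_{k+1},\dots,p_j\ge2$. Since $Q_j$ is good, so is $Q_k$. The sequence $Q_0$ is good by Lemma 3.3, and upward induction now covers all remaining $Q_k$. By (a) and (b), all $\Lambda_k$ are good as well.

Finally, the computation (2.7), applied to $\|\xi\|$ with $p=1$, gives for $n=2^m$
$$n^{-1/2}H_1\le2\sum_{j>m}2^{(m-j)/2}Q_l(2^j).$$
Hence $\rho$ is good. ∎

**6. Proof of Theorem 3.3.** Since $v\le\sqrt n\,\sigma$, Lemmas 3.1 and 3.4 give
$${\bf E}\Big\|\sum_{i\le n}\varepsilon_i\xi_i\Big\|\le C\sqrt n\,\Gamma$$
for $n=2^m$. The left side is non-decreasing in $n$, so the bound extends to all $n$. By (F1), $\sup_n{\bf E}\|S_n\|\le C\Gamma$.

Conversely, Lemma 3.2 bounds $Q_k(n)$, $\Lambda_k(n)$ and $n^{-1/2}\|v\|$ by $C{\bf E}\|S_n\|$. The events $\{|\xi(x)|\le a_0(x)\}$ increase with $n$ and have probability at least $1-1/n$. Thus $n^{-1/2}v\uparrow\sigma$, and monotone convergence gives $\Gamma\le C\sup_n{\bf E}\|S_n\|$.

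The lower bounds in (3.2) and (3.3) follow, since $S_1=\xi$. The upper bound in (3.2) follows from (F3) and ${\bf E}\max_{i\le n}\|\xi_i\|^r\le n\|\xi\|_r^r$.

For (3.3), apply (F4) to $\xi_1,\dots,\xi_n$. If $\gamma\le1$, the union bound gives $V\le C_\gamma(\log2n)^{1/\gamma}\|\xi\|_{\psi_\gamma}$. If $1<\gamma\le2$, then $V=n^{1/\gamma'}\|\xi\|_{\psi_\gamma}$ with $\gamma'\ge2$. In both cases $V\le C_\gamma\sqrt n\,\|\xi\|_{\psi_\gamma}$. ∎

**7. Proof of Theorem 3.1: necessity.** Suppose that $\xi$ satisfies the CLT. Given $\epsilon>0$, take $\eta$ from (F5). Then $\sup_n{\bf E}\|S_n\|<\infty$, so Theorem 3.3 gives (i).

Let $g\in L_{\vec p}$ be the maximum of the moduli of the finitely many values of $\eta$. The quantity $M$ of Lemma 3.2, computed for $n$ copies, is subadditive in the field. Hence
$$M(\xi)\le M(\xi-\eta)+M(\eta)\le2l\epsilon\sqrt n+l\|g\|.$$
Since $\epsilon$ is arbitrary and $R\le CM$, we get $R=o(\sqrt n)$. Thus *all* the sequences $Q_k$ and $\Lambda_k$ tend to zero.

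**8. Proof of Theorem 3.1: sufficiency.** Assume (i)–(iii). Choose increasing finite $\sigma$-algebras $\mathcal F_j$ that together generate the $\sigma$-algebra of $\xi$, and put $\eta^{(j)}={\bf E}(\xi\mid\mathcal F_j)$. This field is centered and has finitely many values. Moreover, $\eta^{(j)}(x)={\bf E}(\xi(x)\mid\mathcal F_j)$ for almost all $x$.

The functions
$$\tau_j(x)=\big({\bf E}(\xi(x)-\eta^{(j)}(x))^2\big)^{1/2}$$
are bounded by $\sigma$, and they tend to zero pointwise by martingale convergence. By (i) and dominated convergence, $\|\tau_j\|\to0$.

Fix $j$. Put $\zeta=\xi-\eta^{(j)}$, and take a non-random $g\in L_{\vec p}$ with $|\eta^{(j)}|\le g$. Write $\zeta=\zeta'+\zeta''$, where
$$\zeta'=\operatorname{sign}(\zeta)\min(|\zeta|,|\xi|).$$
Then $|\zeta'|\le\min(|\zeta|,|\xi|)$ and $|\zeta''|\le\min(|\zeta|,g)$.

Apply Lemma 3.1 to copies of $(\xi,\zeta')$, and again to copies of $(g,\zeta'')$. For $n\ge2$ copies of the constant field $g$ we have $a_k=N_kg$, $b_k=0$ and $H_1=0$. Therefore, for $n=2^m\ge2$,
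$$n^{-1/2}\,{\bf E}\Big\|\sum_{i\le n}\varepsilon_i\zeta_i\Big\|\le C\big(\|\tau_j\|+\rho_m+n^{-1/2}\|g\|\big).$$
By Lemma 3.4, monotonicity of the expectation in $n$, and (F1),
$$\limsup_{n\to\infty}{\bf E}\|S_n(\xi)-S_n(\eta^{(j)})\|\le C\|\tau_j\|. \tag{3.5}$$

For each $j$, the laws of $S_n(\eta^{(j)})$ converge to a centered Gaussian law, by the finite-dimensional CLT. By (3.5), the laws of $S_n(\xi)$ form a Cauchy sequence in the bounded Lipschitz metric, which is complete. Their limit is also the limit of these Gaussian laws as $j\to\infty$, so it is Gaussian. ∎

**9. Proof of Corollary 3.1.** Start from any index $k$. Move down while the current exponent is at most 2; this ends at $0$ or at an index whose exponent exceeds 2. In the latter case, move up through exponents at least 2 to a peak.

By Lemma 3.3, none of these moves decreases $d_k$. Hence $d_k\le d$ for all $k$. The last assertion of that lemma now gives (ii), (iii) and $\Gamma\le Cd$, while (i) is the condition $d_0<\infty$. ∎

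**Examples.** The condition $Q_l(n)\to0$ is equivalent to (1.1), so for $l=1$ we recover the classical criteria. For the space $L_{p_2}(X_2;L_{p_1}(X_1))$, Theorem 3.1 reads as follows.

| Exponents | Conditions in addition to $\sigma\in L_{\vec p}$ |
|---|---|
| $p_1\le2,\ p_2\le2$ | none |
| $p_2>2$ | (1.1) |
| $p_1>2>p_2$ | $Q_1(n)\to0$ |
| $p_1>2=p_2$ | $Q_1(n)\to0$ and $\Lambda_2(n)\to0$ |

The space with $\vec p=(3,3/2,5,3/2)$ is the example without type 2 given in [11, Remark 2.1]. There the CLT holds for a centered field if and only if $\sigma\in L_{\vec p}$, $Q_1(n)\to0$ and $Q_3(n)\to0$.

## 4. Concluding remarks.

**A. None of the conditions can be omitted.**

**Theorem 4.1.** *Let every $L_{p_k}(X_k)$ be infinite-dimensional. For each of the $1+|\mathcal P|+|\mathcal C|$ conditions of Theorem 3.1, there is a symmetric centered field that violates this condition and satisfies all the others.*

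**Corollary 4.1.** *Let every $L_{p_k}(X_k)$ be infinite-dimensional, and consider centered fields.*

*(a) Conditions (i) and (1.1) characterize the CLT if and only if there are no indices $s<t$ with $p_s>2\ge p_t$.*

*(b) Conditions (i) and ${\bf E}\|\xi\|^2<\infty$ imply the CLT if and only if there are no indices $s<t$ with $p_s>2>p_t$. If such indices exist, the CLT fails for some field with $\|\xi\|=1$ that satisfies (i).*

This corollary overlaps with the classical results and counterexamples in [3, 8, 9]. We claim no novelty for its cases with two exponents.

**Proof of Theorem 4.1.** In each $L_{p_k}(X_k)$, choose non-negative functions $\varphi_{k,1},\varphi_{k,2},\ldots$ of norm one with disjoint supports. Consider the fields
$$\xi(x)=\varepsilon Z\prod_{k=1}^l\varphi_{k,J_k}(x_k),$$
where $Z>0$ is integrable, the $J_k$ are random indices, and $\varepsilon$ is an independent sign. Then $N_k\xi=Z\prod_{j>k}\varphi_{j,J_j}$. In particular,
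$$J_k\equiv1\quad\Longrightarrow\quad Q_{k-1}=Q_k\ \text{ and }\ \Lambda_k=0. \tag{4.1}$$
Indices $J_k$ that are not specified below equal 1.

*Failure of (i).* Take $Z$ with ${\bf E}Z^2=\infty$ and $z^2{\bf P}(Z>z)\to0$. By (4.1), all the other conditions hold.

In the remaining cases we fix $s$ with $p_s>2$ and, possibly, an index $t>s$. We first specify a countably valued pair $W=(Z,J_t)$, or $W=Z$ if there is no $t$. Given that $W$ takes its $i$-th value, for which $Z=z_i$, let $J_s$ be uniform on $\{1,\dots,L_i\}$. Then
$$\|\sigma\|\le\sum_iz_iL_i^{1/p_s-1/2},$$
which is finite if the $L_i$ are large enough. Thus (i) holds.

By Lemma 3.3 and (4.1), $Q_k\to0$ for $k<s$, and $\Lambda_k=0$ for $k\ne s,t$. The index $s$ is not critical. When $t$ is present, we also have $Q_s=\dots=Q_{t-1}$ and $Q_t=\dots=Q_l$.

*Case 1: $s$ is a peak, and all later exponents, if any, equal 2.* Take an integer valued $Z$ with ${\bf P}(Z\ge j)=j^{-2}$, $j\ge1$. Then $Q_s=Q_l\to1$, and there is no later peak.

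*Case 2: $s$ is a peak, and the next exponent different from 2 is $p_t<2$.* Take $Z=1$ and ${\bf P}(J_t=j)=c_0j^{-\kappa}$, where $1<\kappa<2/p_t$ and $c_0$ is the normalizing constant. Then
$$Q_s(n)=n^{-1/2}\big(\#\{j:\ nc_0j^{-\kappa}>1\}\big)^{1/p_t}\to\infty,$$
whereas $Q_k(n)\le n^{-1/2}$ for $k\ge t$. There is no peak strictly between $s$ and $t$, and $t$ is not critical.

*Case 3: $t$ is critical.* Choose $s<t$ with $p_s>2$. Let
$${\bf P}(Z=2^m)=\pi_m=c_14^{-m}/m,\qquad m\ge1,$$
with a normalizing constant $c_1$. Then (1.1) holds, so $Q_k\to0$ for $k\ge t$.

Take disjoint sets $I_m$ of $2^{2^m}$ indices. Given $Z=2^m$, let $J_t$ be uniform on $I_m$. Each $j\in I_m$ then has probability $\theta_m=\pi_m/|I_m|$. Let $m(n)$ be the largest $m$ with $n\theta_m>1$; it tends to infinity with $n$. Since $m\theta_m$ decreases at least fourfold at each step,
$$Q_{t-1}(n)^2=\frac1n\sum_{m\le m(n)}4^m|I_m|=\sum_{m\le m(n)}\frac{c_1}{nm\theta_m}\le\frac{2c_1}{m(n)}\to0.$$
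Thus all $Q_k$ tend to zero. On the other hand,
$$\Lambda_t(n)^2=\sum_{m:\ n\theta_m\le1,\ 2^m\le a_l}\frac{c_1}{m}.$$
The inequality $2^m\le a_l$ holds whenever $n\pi_m>1$. For large $n$, the sum therefore includes all $m$ between $\log_2\log_2n$ and $\frac13\log_2n$. Hence $\Lambda_t(n)\to\infty$. ∎

**Proof of Corollary 4.1.** (a) If there is no such pair, then $\mathcal C=\emptyset$ and $\mathcal P\subset\{l\}$, so Theorem 3.1 gives the claim. Otherwise Case 2 or Case 3 occurs. Both fields satisfy (i) and (1.1) and fail the CLT.

(b) If there is no such pair, a peak $k$ can be followed only by 2's. Then $d_k=d_l=\|\xi\|_2$, and Corollary 3.1 applies. Otherwise Case 2 occurs, and there $\|\xi\|=1$. ∎

**B. CLT in mixed Sobolev spaces.**

Let $D$ be a closed linear operator from $L_{\vec p}$ to another mixed space $L_{\vec q}$ of the kind considered here. Let $W^D$ be its domain with the graph norm, as in [11, Section 4]. The map $f\mapsto(f,Df)$ identifies $W^D$ with a closed subspace of $L_{\vec p}\times L_{\vec q}$.

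A sequence of laws on this subspace is tight exactly when both marginal sequences are tight. Hence a centered $\xi$ satisfies the CLT in $W^D$ if and only if $\xi$ and $D\xi$ satisfy (i)–(iii) in their respective spaces. This replaces the sufficient condition of [11, Theorem 4.1] by a criterion.

**C. Scope.**

The proofs use the independence of the summands and the finiteness of the exponents. We make no assertion about the martingale and mixing sequences discussed in [11]. Unlike the constant in (1.3), the constants depending on $\vec p$ have not been evaluated numerically.
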